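\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Worst-Case Convergence of Damped Edge-Balanced Bargaining in Exchange Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the edge-balanced dynamics finds a Nash bargaining solution on an arbitrary graph. We assume synchronous updates, a fixed smoothing parameter $0<\alpha<1$, and a matching that supports a stable outcome. Draief and Vojnovi\'c studied the asymptotic convergence time for four elementary graphs with uniform weights. We show that its worst case over all weighted graphs with $n$ matched edges is $8n^2/(\alpha\pi^2)$ to leading order. This follows from a bound that is quadratic in the diameter of the Kleinberg--Tardos layers, and is asymptotically accurate within a factor of four for bipartite graphs with a unique solution. We also determine, over networks of all sizes, the worst-case number of rounds until every matched edge is balanced to within $\epsilon$. For unit weights it is $\Theta(1/\epsilon)$, which improves the known bound $O(1/\epsilon^2)$. For weights in $[1-\delta,1]$, with any fixed $0<\delta<1$ and a stable initial outcome, it is $\Theta(1/\epsilon^2)$.
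\end{abstract}

\section{Introduction}
\label{sec:intro}

In an exchange network, players sit at the nodes of a graph, and each may agree with one neighbor to divide the value of the edge between them. Nash's solution for two players~\cite{N50} extends to this setting by taking a player's outside option to be the best deal available from her other neighbors~\cite{R84,CY92}. Kleinberg and Tardos~\cite{KT08} showed how to compute the resulting \emph{balanced outcomes} by decomposing the network into elementary graphs. Azar et al.~\cite{ABCDP09} showed that matched players can find such an outcome themselves, by repeatedly rebalancing their edges.

The speed of this \emph{edge-balanced dynamics} has been measured in two ways. Draief and Vojnovi\'c~\cite{DV12} considered the \emph{convergence time}, the reciprocal of the asymptotic exponential rate. They found it to be quadratic, with explicit constants, for a path, a cycle, a blossom and a bicycle with uniform weights, and asked how such structures interact within a general network. Kanoria~\cite{K10} and Bayati et al.~\cite{BBCKM15} considered what we call the \emph{balancing time}, the number of rounds until every matched edge is balanced to within $\epsilon$. For weights at most one and a stable initial outcome, they bounded it by $O(1/\epsilon^2)$, whatever the size of the network.

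In this paper, we determine the worst case of both quantities. Throughout, updates are synchronous, the smoothing parameter satisfies $0<\alpha<1$, and the matching supports a stable outcome. For fixed $\alpha$, we first show that the convergence time of every weighted network is at most $\frac{2}{\alpha\pi^2}D^2[1+O(1/D)]$. Here $D$ is the largest diameter of a layer of players with equal slack, so neither the number of layers nor the gaps between their slacks enter the bound. For bipartite networks with a unique balanced outcome, we prove a lower bound that is asymptotically a quarter of this. Over all networks with $n$ matched edges, the worst case is $\frac{8}{\alpha\pi^2}n^2[1+O(1/n)]$, four times the value for a path.

We then show that the balancing time is sensitive to the weights. With unit weights, as in~\cite{DV12}, it is $O(1/\epsilon)$ on every graph and from every initial outcome, and this order is attained. If the weights may vary in a fixed interval $[1-\delta,1]$, however short, some networks need $\Omega(1/\epsilon^2)$ rounds, even from a stable outcome.

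\subsection{Outline of the Paper}
Section~\ref{sec:sys} defines outcomes, layers and the two measures of speed. Section~\ref{sec:dyn} treats, in turn, arbitrary weights, the slowest network, uniform weights and nearly uniform weights. Related work and open questions are in Sections~\ref{sec:related} and~\ref{sec:conc}. The appendix constructs the tree used in the last lower bound.

\section{System and Assumptions}
\label{sec:sys}

\subsection{Nash Bargaining Outcomes on Graphs}

A \emph{network} is a finite simple graph $G=(V,E)$ with weights $w_{i,j}>0$ and a matching $M$ of $n\geq1$ edges. The partner of a matched player $i$ is $p_i$, and $w_i=w_{i,p_i}$. An \emph{outcome} is a vector $\vec x\geq0$ with $x_i+x_{p_i}=w_i$ for matched players and $x_i=0$ for the others. The best alternative and the \emph{slack} of a matched player are
$$
y_i=\max_{k:(i,k)\in E\setminus M}(w_{i,k}-x_k)_+,\qquad s_i=x_i-y_i,
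$$
where $(a)_+=\max(a,0)$ and an empty maximum is zero. An outcome is \emph{balanced} if it has both of the following properties.
\begin{itemize}
\item {\bf Stability}: $x_i+x_j\geq w_{i,j}$ for all $(i,j)\in E$.
\item {\bf Balance}: $s_i=s_{p_i}$ for all matched players $i$.
\end{itemize}
We assume that a stable outcome on $M$ exists. Let $r_i=(s_{p_i}-s_i)/2$. The \emph{imbalance} of an outcome is $\max_i|s_i-s_{p_i}|=2\|\vec r\|$. All norms are maximum norms.

\subsection{Arcs and KT Layers}

It is convenient to encode the network as a directed graph on the matched players, together with \emph{terminals} whose values never change.
\begin{itemize}
\item For matched players $u,v$ with $(p_u,v)\in E\setminus M$, there is an arc $u\to v$ with offset $c_{u,v}=w_u-w_{p_u,v}$.
\item For a matched player $v$, let $o_v$ be the largest weight of an edge from $v$ to an unmatched player, or zero if there is none. There is an arc to $v$ from a terminal of value $o_v$, and an arc from $p_v$ to a terminal of value $w_v-o_v$. Both have offset zero.
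\end{itemize}
From now on, a player means a matched player. The slack of an arc $u\to v$ is $x_v-x_u+c_{u,v}$, and an outcome is stable exactly when no arc has negative slack. The least slack of an arc entering $v$ is $s_v$, and that of an arc leaving $v$ is $s_{p_v}$. Arcs come in \emph{mirror} pairs of equal slack: $u\to v$ is paired with $p_v\to p_u$, and the two terminal arcs above are paired with each other. There is no arc $v\to v$ or $p_v\to v$.

The procedure of Kleinberg and Tardos (KT) fixes players in order of increasing slack, one elementary graph at a time. Since ties may link several elementary graphs, we keep players of equal slack together. Given a balanced outcome $\vec x^*$, a \emph{layer} $S$ is the set of all players with a given slack $\sigma$. An arc incident to $S$ is \emph{tight} if its slack is $\sigma$. Each end of a tight arc is in $S$, is in a layer of smaller slack, or is a terminal. Merging the ends outside $S$ into one node $\partial$ gives a directed graph $H_S$ of tight arcs on $S\cup\{\partial\}$. In $H_S$, every player has an entering and a leaving arc, and mirror symmetry holds with $p_\partial=\partial$.

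Write $d(u,v)$ for directed distance in $H_S$. The \emph{layer diameter} $D$ of the network is the largest finite value of $d(u,v)$ over all layers of all balanced outcomes. If no layer has more than $k$ matched edges, then $1\leq D\leq2k$. In particular, $D\leq 2n$.

\subsection{Convergence}

Suppose that every trajectory $\vec x(t)$ has a limit $\vec x^*$, which may depend on $\vec x(0)$. We define the \emph{convergence time} $T$ by
$$
\rho=\sup_{\vec x(0)}\ \limsup_{t\to\infty}\|\vec x(t)-\vec x^*\|^{1/t},\qquad T=\frac1{\log(1/\rho)}.
$$
For a linear system, this is the spectral quantity used in~\cite{DV12}. The \emph{balancing time} $T_\epsilon$ of a trajectory is the first round from which the imbalance stays at most $\epsilon$. Thus $T$ describes the eventual decay of the distance to the limit, while $T_\epsilon$ describes a local condition at finite times.

\section{Edge-Balanced Dynamics for General Graphs}
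\label{sec:dyn}

For a player $v$, let
$$
P_v=y_v=\max_{u\to v}(x_u-c_{u,v}),\qquad Q_v=w_v-y_{p_v}=\min_{v\to k}(x_k+c_{v,k}),
$$
so that $(P_v+Q_v)/2=x_v+r_v$. Starting from any outcome, the edge-balanced dynamics is
\begin{equation}
x_v(t+1)=(1-\alpha)x_v(t)+\alpha\left[\frac{P_v(t)+Q_v(t)}2\right]_0^{w_v},
\label{eq:dyn}
\end{equation}
where the brackets denote truncation to $[0,w_v]$. We take $0<\alpha<1$, since for $\alpha=1$ the dynamics can oscillate. The following facts are essentially known~\cite{ABCDP09,K10}. We include a proof that covers our setting.

\begin{lemma}
\label{lem:basic}
Every trajectory converges to a balanced outcome. If $\vec x(0)$ is stable, so is every $\vec x(t)$. If $\vec x(0)$ is stable or all weights are one, then truncation is never active and the imbalance is non-increasing.
\end{lemma}

\begin{proof}
The bracket in (\ref{eq:dyn}) is a non-expansive map of the set of outcomes into itself. Hence $\|\vec x(t+1)-\vec x(t)\|$ is non-increasing, and it equals $\alpha\|\vec r(t)\|$ when truncation is inactive. With unit weights, $P_v,Q_v\in[0,1]$. At a stable outcome, $0\leq P_v\leq x_v\leq Q_v\leq w_v$. Truncation is inactive in both cases.

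If $\vec x$ is stable, then so is $\vec x+\vec r$. For terminal arcs this follows from $P_v\leq x_v+r_v\leq Q_v$. For an arc $u\to v$ between players, twice the new slack is
$$
P_v+Q_v-P_u-Q_u+2c_{u,v}\geq(P_v-x_u+c_{u,v})+(x_v+c_{u,v}-Q_u)\geq0.
$$
By convexity, (\ref{eq:dyn}) preserves stability.

Ishikawa's theorem~\cite{I76} states that if $F$ is a non-expansive self-map of a compact convex subset of a Banach space, then the iterates of $(1-\alpha)I+\alpha F$ converge to a fixed point of $F$. It remains to show that a fixed point $\vec x$ is stable, as this gives $\vec r=0$. Let $\vec e$ be $\vec x$ minus a stable outcome, with value zero at terminals. An arc $u\to v$ of negative slack has $e_u>e_v$. If such arcs exist, choose one with $e_u$ largest. Mirror symmetry gives $e_u>0$, so $u$ is a player with $x_u>0$. By maximality, no arc entering $u$ has negative slack. Thus $r_u<0$ and the update decreases $x_u$, a contradiction.
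\end{proof}

\subsection{Arbitrary Weights}
\label{sec:general}

When a player has several tight arcs, the update is in general non-linear in every neighborhood of the limit. In place of eigenvalues, we therefore follow differences of values along walks in $H_S$. This adapts the modulus-of-continuity argument of Amir, Nazarov and Peres~\cite{ANP25} to directed, coupled layers.

\begin{theorem}
\label{thm:layer}
For every weighted network with layer diameter $D$ and every $0<\alpha<1$,
$$
\rho\leq\max\left\{\alpha,\ 1-\alpha+\alpha\cos\frac{\pi}{D+3}\right\}.
$$
If $G$ is bipartite, the balanced outcome is unique and $D\geq4$, then also
$$
\rho\geq1-\alpha+\alpha\cos\frac{2\pi}{D}.
$$
\end{theorem}

{\bf Observations}. For fixed $\alpha$ and large $D$, the two bounds read
$$
T\leq\frac{2}{\alpha\pi^2}D^2\cdot[1+O(1/D)]\qquad\hbox{and}\qquad T\geq\frac{1}{2\alpha\pi^2}D^2\cdot[1+O(1/D^2)].
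$$
In particular, a network whose layers have at most $k$ matched edges each has $T=O(k^2)$, however the layers are coupled.

\begin{proof}[Proof of the upper bound]
Let $\theta=\pi/(D+3)$, let $\rho_0$ be the asserted bound, and fix $\bar\rho\in(\rho_0,1)$. Consider a trajectory with limit $\vec x^*$, and put $\vec e(t)=\vec x(t)-\vec x^*$. We show that $e_v(t)=O(\bar\rho^{\,t})$ by induction over the layers of $\vec x^*$, in order of increasing slack. Implied constants may depend on the trajectory.

Fix a layer $S$, set $e_\partial=0$, and define, using the arcs of $H_S$,
$$
Y_v=\frac12\Big(\max_{u\to v}e_u+\min_{v\to k}e_k\Big),\qquad \hat Y_v=[x_v^*+Y_v]_0^{w_v}-x_v^*.
$$
For large $t$, only tight arcs attain $P_v$ and $Q_v$. The induction hypothesis then gives
\begin{equation}
e_v(t+1)=(1-\alpha)e_v(t)+\alpha\hat Y_v(t)+O(\bar\rho^{\,t}),\qquad v\in S.
\label{eq:local}
\end{equation}
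Each of $e_v$, $Y_v$ and $\hat Y_v$ changes sign when $v$ is replaced by $p_v$. Also, $\hat Y_v$ lies between $0$ and $Y_v$.

For integers $j\geq0$, let $\omega(j)=\sin\big((\min(j,D)+2)\theta/2\big)$. This function is positive and non-decreasing, and
\begin{align}
\omega(j-2)+\omega(j+2)&\leq2\cos\theta\;\omega(j),&&2\leq j\leq D,\label{eq:w1}\\
\omega(2j+2)&\leq2\omega(j),&&j\geq0.\label{eq:w2}
\end{align}
Indeed, (\ref{eq:w1}) is an identity for $\sin((j+2)\theta/2)$, whose values at $j=D+1$ and $j=D+2$ are at least $\omega(D)$. Inequality (\ref{eq:w2}) follows from $\sin2a\leq2\sin a$ on $[0,\pi/2]$.

Let $\Omega=\Omega(t)$ be the maximum of $(e_u-e_v)/\omega(d(u,v))$ over $u,v\in S$ with $d(u,v)<\infty$. Taking $u=v$ shows $\Omega\geq0$. We have
\begin{equation}
e_u-e_v\leq\Omega\,\omega(j)\quad\hbox{whenever $H_S$ has a walk of length $j$ from $u$ to $v$},
\label{eq:walk}
\end{equation}
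even if an end of the walk is $\partial$. To see this, follow a walk from $u\in S$ to $\partial$ by its mirror image. The result leads from $u$ to $p_u$, so $2e_u\leq\Omega\,\omega(2j)\leq2\Omega\,\omega(j)$. Walks starting at $\partial$ are symmetric.

We claim that for large $t$ and all $u,v\in S$ with $1\leq j=d(u,v)<\infty$,
\begin{equation}
(1-\alpha)(e_u-e_v)+\alpha(\hat Y_u-\hat Y_v)\leq\rho_0\,\Omega\,\omega(j).
\label{eq:pair}
\end{equation}
Let $u'$ attain the maximum in $Y_u$ and let $v'$ attain the minimum in $Y_v$. If $j\geq2$ and $u,u_1,\ldots,u_{j-1},v$ is a shortest walk, then (\ref{eq:walk}) and (\ref{eq:w1}) give
\begin{equation}
Y_u-Y_v\leq\tfrac12(e_{u'}-e_{v'})+\tfrac12(e_{u_1}-e_{u_{j-1}})\leq\cos\theta\;\Omega\,\omega(j).
\label{eq:Y}
\end{equation}
There are three cases.
\begin{itemize}
\item {\bf Case 1}: $\hat Y_u\leq Y_u$, $\hat Y_v\geq Y_v$ and $j\geq2$. Here (\ref{eq:pair}) follows from (\ref{eq:Y}).

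\item {\bf Case 2}: $\hat Y_u\leq Y_u$, $\hat Y_v\geq Y_v$ and $j=1$. Put $a=e_{u'}-e_u$, $b=e_u-e_v$ and $c=e_v-e_{v'}$. Since $u\to v$ is an arc, $2(Y_u-Y_v)\leq a+c$. With $\kappa=\min(1-\alpha,\alpha/2)$, the left side of (\ref{eq:pair}) is at most
$$
\kappa(a+b+c)+(1-\alpha-\kappa)b+(\alpha/2-\kappa)(a+c)\leq\Omega\,[\kappa\,\omega(3)+(1-3\kappa)\omega(1)].
$$
Now use $\omega(3)\leq2\omega(1)$ and $1-\kappa\leq\rho_0$. The latter holds because $\cos\theta>1/2$.

\item {\bf Case 3}: $\hat Y_u>Y_u$ or $\hat Y_v<Y_v$. Replacing $(u,v)$ by $(p_v,p_u)$ if necessary, assume the former. For large $t$, this forces $x_u^*=0$ and $\hat Y_u=0$. The terminal arc entering $u$ is then tight, so $\partial\to u$ in $H_S$. Hence $2\leq d(p_v,v)\leq2j+2$. Applying (\ref{eq:Y}) to the pair $(p_v,v)$, and then (\ref{eq:w2}), gives $-Y_v\leq\cos\theta\;\Omega\,\omega(j)$. The same bound holds for $-\hat Y_v$, and (\ref{eq:pair}) follows.
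\end{itemize}
By (\ref{eq:local}) and (\ref{eq:pair}), $\Omega(t+1)\leq\rho_0\Omega(t)+O(\bar\rho^{\,t})$, and so $\Omega(t)=O(\bar\rho^{\,t})$.

Suppose that $v\in S$ lies on a directed cycle of $H_S$. Its two neighbors on the cycle have values within $\Omega$ of $e_v$. Together with (\ref{eq:walk}), this puts both the maximum and the minimum in $Y_v$ within $\Omega$ of $e_v$. Therefore $|\hat Y_v-e_v|\leq|Y_v-e_v|\leq\Omega$, and the increments of $e_v(t)$ are $O(\bar\rho^{\,t})$. Since $e_v(t)\to0$, summing them gives $e_v(t)=O(\bar\rho^{\,t})$. Any other $v\in S$ lies on a walk from some $a$ to some $b$, each of which is $\partial$ or lies on a cycle. Then $e_a-\Omega\leq e_v\leq e_b+\Omega$, which completes the induction.
\end{proof}

\begin{proof}[Proof of the lower bound]
In a bipartite graph, an arc between players joins two players on the same side. The values on one side can be chosen freely in $\prod_v[0,w_v]$, and (\ref{eq:dyn}) is a monotone map of these values alone.

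Let $\phi\geq0$ be supported on one side of a layer $S$, on players that have no arc to $\partial$ in $H_S$. Such players satisfy $x_v^*<w_v$, since otherwise their leaving terminal arc would be tight. Suppose that for some $0\leq\chi\leq1$,
\begin{equation}
\frac12\Big(\max_{u\to v}\phi_u+\min_{v\to k}\phi_k\Big)\geq\chi\,\phi_v\quad\hbox{in $H_S$, for all $v\in S$}.
\label{eq:sub}
\end{equation}
For all small $\eta>0$, one update takes $\vec x^*+\eta\phi$ to at least $\vec x^*+(1-\alpha+\alpha\chi)\eta\phi$ on that side. By monotonicity, the trajectory started there satisfies, on that side,
\begin{equation}
\vec x(t)\geq\vec x^*+(1-\alpha+\alpha\chi)^t\eta\phi.
\label{eq:low}
\end{equation}

If some player of $S$ could not reach $\partial$, she could reach a strongly connected component of $H_S$ that avoids $\partial$ and has no leaving arc. Its indicator satisfies (\ref{eq:sub}) with $\chi=1$, so (\ref{eq:low}) and Lemma~\ref{lem:basic} would give a second balanced outcome. Hence the largest value $L$ of $d(u,\partial)$ over all layers is finite. Mirror symmetry gives $d(\partial,v)\leq L$, so $D\leq2L$ and $L\geq2$.

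Take $u$ with $d(u,\partial)=L$. Let $\phi_v$ be the largest value of $\sin(\pi(j+1)/L)$ over those $0\leq j\leq L-2$ for which $H_S$ has a walk of length $j$ from $u$ to $v$. Set $\phi_v=0$ if there is no such $j$. Every node in the support is at distance at least two from $\partial$, so $\phi$ is supported as required. If $j$ attains $\phi_v$, then some in-neighbor of $v$ has value at least $\sin(\pi j/L)$, and every out-neighbor has value at least $\sin(\pi(j+2)/L)$. Thus (\ref{eq:sub}) holds with $\chi=\cos(\pi/L)\geq\cos(2\pi/D)$, and (\ref{eq:low}) gives the result.
\end{proof}

\subsection{The Slowest Network}

A \emph{lasso} is an alternating path that starts at an unmatched node and ends in an alternating cycle of length four. It has matched edges $(a_i,b_i)$ for $1\leq i\leq n$, where $n\geq2$. Its other edges are $(a_i,b_{i+1})$ for $1\leq i<n$, the edge $(a_n,b_{n-1})$, and an edge from $b_1$ to the unmatched node. All weights are one. Giving every $b_i$ the value one is stable.

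\begin{theorem}
\label{thm:worst}
For fixed $0<\alpha<1$, the supremum of the convergence time over all weighted networks with $n$ matched edges is
$$
\frac{8}{\alpha\pi^2}n^2\cdot[1+O(1/n)].
$$
The convergence time of the lasso has the same asymptotics.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:layer} with $D\leq2n$. For the lasso, let $x_i$ be the value of $a_i$, and set $x_0=0$ and $x_{n+1}=x_{n-1}$. Then $P_i=x_{i+1}$ and $Q_i=x_{i-1}$, except that $Q_{n-1}=\min(x_{n-2},x_n)$. Start from $x_i=\sin(\pi i/(2n))$. This minimum then equals $x_{n-2}$, and each round multiplies the vector by $1-\alpha+\alpha\cos(\pi/(2n))$.
\end{proof}

Neither leading constant in Theorem~\ref{thm:layer} can be improved. The lasso attains the upper one. A path has $D=2n$ and $T\sim2n^2/(\alpha\pi^2)$~\cite{DV12}, so it attains the lower one. A blossom with a long stem and an even number of matched edges in a short loop also yields the constant $8/\pi^2$ in~\cite{DV12}. That value, however, comes from an eigenvalue near $-1$, and so applies only when $\alpha=1$.

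\subsection{Uniform Weights}
\label{sec:uniform}

We now let all weights be one and turn to the balancing time.

\begin{theorem}
\label{thm:uniform}
There are absolute constants $c,C>0$ such that the following holds for all $0<\alpha<1$ and $0<\epsilon\leq1/2$. On every network with unit weights and from every initial outcome,
$$
T_\epsilon\leq C\left(\frac1{\alpha\epsilon}+\frac{\log(1/\epsilon)}{1-\alpha}\right).
$$
If $\epsilon\leq c$, then some such network and initial outcome satisfy the reverse inequality with $c$ in place of $C$.
\end{theorem}

{\bf Observations}. The bound involves no parameter of the graph. For fixed $\alpha$, it is $o(n^2)$ whenever $n^2\epsilon\to\infty$. If the initial outcome is stable, the outcome reached is also exactly stable, by Lemma~\ref{lem:basic}.

The upper bound rests on the next lemma. Its proof is a discrete form of Bernstein's method for parabolic equations: we add to $r_v^2$ small functions of the value and of the average slack, chosen so that the maximum of the sum must decrease.

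\begin{lemma}
\label{lem:halve}
Suppose that all weights are one and $\|\vec r(0)\|\leq\eta$, where $0<\eta\leq1$. Then $\|\vec r(t)\|\leq\eta/\sqrt2$ for all $t\geq6000/(\alpha\eta)+12/(1-\alpha)$.
\end{lemma}

\begin{proof}
All offsets are zero, all values lie in $[0,1]$, and $\|\vec r(t)\|\leq\eta$ for all $t$. Set $r=0$ at terminals. For a player $v$, let $m_v=(Q_v-P_v)/2=(s_v+s_{p_v})/2$. Then
\begin{equation}
P_v=x_v+r_v-m_v,\qquad Q_v=x_v+r_v+m_v.
\label{eq:PQ}
\end{equation}

Let $q=6\sqrt\eta$. Let $\psi$ be the continuously differentiable function that vanishes on $[q,\infty)$ and has second derivative $1$ on $(-q,q)$, $-1$ on $(-3q,-q)$, and $0$ on $(-\infty,-3q)$. It is non-increasing, with $0\leq\psi\leq144\eta$ and $|\psi'|\leq12$. Define
$$
\Phi(r,x,m)=r^2+\frac{\eta^2}4\Big(x-\frac12\Big)^2+\frac{\eta}{1000}\,\psi(m).
$$
For $x\in[0,1]$ we have $r^2\leq\Phi\leq r^2+\eta^2/4$. Let $F(t)$ be the larger of $\eta^2/2$ and the maximum over players of $\Phi(r_v,x_v,m_v)$ at time $t$. Since $F(0)\leq5\eta^2/4$, it suffices to show
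\begin{equation}
F(t+1)\leq\max\Big\{\frac{\eta^2}2,\ F(t)-\Gamma\Big\},\qquad\Gamma=\min\Big\{\frac{\alpha\eta^3}{8000},\ \frac{(1-\alpha)\eta^2}{16}\Big\}.
\label{eq:F}
\end{equation}

Below, unprimed quantities refer to time $t$ and primed ones to time $t+1$. Take a player $v$ with $\Phi(r_v',x_v',m_v')>\eta^2/2$. Then $|r_v'|>\eta/2$. Partners have the same value of $\Phi$, so we may assume $r_v'>\eta/2$. Choose an arc $u\to v$ with $x_u'=P_v'$ and an arc $v\to k$ with $x_k=Q_v$, noting that the two choices are made at different times. Put
$$
\ell_1=P_v-x_u\geq0,\qquad\ell_2=x_k'-Q_v'\geq0,\qquad\ell=\ell_1+\ell_2.
$$
No value moves by more than $\eta$ in a round, so $\ell_1\leq2\eta$. Define
$$
\tilde m_u=m_v-r_v-r_u+\ell_1,\qquad\tilde m_k=m_v+r_v+r_k.
$$
If $u$ is a player, then $Q_u\leq x_v$, and (\ref{eq:PQ}) gives $m_u\leq\tilde m_u$. If $k$ is a player, then $P_k\geq x_v$, and (\ref{eq:PQ}) gives $m_k\leq\tilde m_k$.

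Let the random triple $(\mathsf r,\mathsf x,\mathsf m)$ equal $(r_v,x_v,m_v)$ with probability $1-\alpha$, and each of $(r_u,x_u,\tilde m_u)$ and $(r_k,x_k,\tilde m_k)$ with probability $\alpha/2$. In all three cases $\Phi(\mathsf r,\mathsf x,\mathsf m)\leq F(t)$. For a player this holds because $\psi$ is non-increasing, and for a terminal because $r=0$. From $P_v'=P_v-\ell_1+\alpha r_u$ and $Q_v'=Q_v-\ell_2+\alpha r_k$, we obtain
$$
\E\,\mathsf r=r_v'+\frac\ell2,\qquad\E\,\mathsf x=x_v'-\frac{\alpha\ell_1}2,\qquad\E\,\mathsf m=m_v'+\frac{\ell_2-(1-\alpha)\ell_1}2.
$$
Since $r_v'>\eta/2$, it follows that
$$
\Phi(\E\,\mathsf r,\E\,\mathsf x,\E\,\mathsf m)-\Phi(r_v',x_v',m_v')\geq\frac{\eta\ell}2-\frac{\eta^2\ell}8-\frac{6\eta\ell}{1000}\geq0.
$$
Expanding $\Phi$ about the mean now gives
\begin{equation}
F(t)-\Phi(r_v',x_v',m_v')\geq\Var\mathsf r+\frac{\eta^2}4\Var\mathsf x\pm\frac{\eta}{2000}\Var\mathsf m.
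\label{eq:gain}
\end{equation}
The minus sign is always valid, and the plus sign is valid if all values of $\mathsf m$ lie in $[-q,q]$. We will use the fact that two outcomes of probability $\alpha/2$ at distance $L$ force a variance of at least $\alpha L^2/4$.
\begin{itemize}
\item {\bf Case 1}: $|m_v|\geq2\sqrt\eta$. Then $|x_k-x_u|=|2m_v+\ell_1|\geq2\sqrt\eta$, so $\Var\mathsf x\geq\alpha\eta$. Also, $|\tilde m_u-m_v|\leq4\eta$ and $|\tilde m_k-m_v|\leq2\eta$, so $\Var\mathsf m\leq10\alpha\eta^2$. The right side of (\ref{eq:gain}) is at least $(1/4-1/200)\alpha\eta^3\geq\Gamma$.

\item {\bf Case 2}: $|m_v|<2\sqrt\eta$. Then $|\mathsf m|\leq2\sqrt\eta+4\eta\leq q$, and the plus sign applies. If one of $r_v,r_u,r_k$ is below $\E\,\mathsf r-\eta/4$, then $\Var\mathsf r\geq\min(1-\alpha,\alpha/2)\,\eta^2/16\geq\Gamma$. Otherwise all three are at least $\eta/4+\ell/2$, and
$$
\tilde m_k-\tilde m_u=2r_v+r_u+r_k-\ell_1\geq\eta.
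$$
Then $\Var\mathsf m\geq\alpha\eta^2/4$, and the last term of (\ref{eq:gain}) is at least $\Gamma$.
\end{itemize}
This proves (\ref{eq:F}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Initially $\|\vec r\|\leq1$. Apply Lemma~\ref{lem:halve} with $\eta=2^{-j/2}$ for $j=0,1,\ldots$, as long as $\eta>\epsilon/2$. There are $O(\log(1/\epsilon))$ stages, and the values of $1/\eta$ sum to $O(1/\epsilon)$. This gives the upper bound.

For the lower bound, take a path with an odd number $n$ of matched edges. Here $P_i=x_{i-1}$ and $Q_i=x_{i+1}$, with $x_0=0$ and $x_{n+1}=1$. Start from
$$
x_i=\frac i{n+1}+\frac1\pi\sin\frac{\pi i}{n+1},
$$
which increases with $i$ and is therefore a stable outcome. With $\kappa=1-\cos(\pi/(n+1))$, the imbalance at time $t$ is $\frac2\pi\kappa(1-\alpha\kappa)^t$. For small $\epsilon$ we can choose $n$ so that $4\epsilon\leq\kappa\leq5\epsilon$. The imbalance then exceeds $\epsilon$ for all $t\leq1/(10\alpha\epsilon)$, which suffices if $\alpha\leq3/4$. If $\alpha>3/4$, add a disjoint alternating cycle with two matched edges, started from $(x_1,x_2)=(1,0)$. Its imbalance is $2(2\alpha-1)^t\geq2\exp(-4(1-\alpha)t)$, which supplies the second term.
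\end{proof}

\subsection{Nearly Uniform Weights}
\label{sec:near}

For weights at most one and a stable initial outcome, the theorem of Baillon and Bruck~\cite{BB96} gives $\|\vec r(t)\|\leq1/\sqrt{\pi\alpha(1-\alpha)t}$, as observed in~\cite{K10,BBCKM15}. Hence $T_\epsilon=O(1/\epsilon^2)$ for fixed $\alpha$. We show that this order is attained with weights arbitrarily close to one.

\begin{theorem}
\label{thm:near}
There is an absolute constant $c>0$ with the following property. For all $0<\alpha<1$, $0<\delta<1$ and $0<\epsilon\leq c\delta$, there are a bipartite network of maximum degree three with weights in $[1-\delta,1]$, and a stable initial outcome, for which
$$
T_\epsilon\geq\frac{c\,\delta^2}{\alpha\epsilon^2}.
$$
\end{theorem}

The idea is to delay a change of value without spreading it out in time. On a path, a change that takes $t$ rounds to arrive is spread over order $t$ rounds. We construct a tree whose root, after a delay of order $t$, rises by a fixed amount within order $\sqrt t$ rounds.

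Each internal node $v$ of the tree has two children, $v-$ and $v+$, and the edges are oriented as $v{-}\to v\to v{+}$. The parent of a node is thus also one of its in- or out-neighbors. In the next lemma, $h$ measures the size of the change, $f$ and $g$ control its timing, and $a$ and $b$ will determine the weights. The proof is in the appendix.

\begin{lemma}
\label{lem:tree}
Let $\nu=10^{-4}$. There is an absolute constant $K$ such that, for every sufficiently small $\lambda>0$, there is a finite tree as above with an internal root. It carries numbers $h_v$, $f_v>0$ and $g_v>0$ at all nodes, and $a_v$ and $b_v$ at internal nodes, with the following properties.
\begin{enumerate}
\item For internal $v$, $h_{v\pm}\geq h_v\pm(a_v-b_v)$. Moreover, $a_{v-}\leq a_v$ if $v-$ is internal, and $b_{v+}\leq b_v$ if $v+$ is internal.
\item For internal $v$ and all arcs $u\to v$ and $v\to k$,
$$
g_{v-}+g_k\leq2(1-\lambda)g_v,\qquad f_u+f_{v+}\leq2(1+\lambda)f_v.
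$$
\item At internal nodes $h_v\leq g_v$, and at leaves $h_v\leq f_v$.
\item $|h_v|\leq1$ and $3\leq a_v,b_v\leq K$.
\item At the root, $h=\nu/2$ and $g=1/f=\exp(\lambda\gamma_0)$, where $\gamma_0=\nu/(400\lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $\tau=\delta/(2K+4)$ and $\lambda=53\epsilon/(\tau\nu)$. If $c$ is small enough, Lemma~\ref{lem:tree} applies. Assign to the arcs the numbers
$$
z_{v-,v}=a_v-h_v+h_{v-},\qquad z_{v,v+}=b_v.
$$
They lie in $[1,K+2]$ by item~4, and $z_{v-,v}\geq b_v$ by item~1.

For each node $v$, create a matched edge $(v,p_v)$ of weight one. For each arc $u\to v$, create an edge $(p_u,v)$ of weight $1-\tau z_{u,v}$, so that $c_{u,v}=\tau z_{u,v}$. For each leaf $v$, add a matched edge $(\hat v,p_{\hat v})$ and edges $(p_v,\hat v)$ and $(p_{\hat v},v)$, all of weight one. The network is bipartite, its degrees are at most three, and its weights lie in $[1-\delta,1]$.

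Write $x_v=1/2+\tau e_v$. Start with $e_v=0$ at internal nodes and $e_v=e_{\hat v}=h_v$ at leaves. This outcome is stable because $z\geq1\geq|h|$, and it stays stable by Lemma~\ref{lem:basic}. The four players at a leaf therefore keep slack zero and never move. At an internal node,
$$
e_v(t+1)=(1-\alpha)e_v(t)+\frac\alpha2\big(\bar P_v(t)+\bar Q_v(t)\big),
$$
where
$$
\bar P_v=\max\Big\{-\frac1{2\tau},\ \max_{u\to v}(e_u-z_{u,v})\Big\},\qquad\bar Q_v=\min\Big\{\frac1{2\tau},\ \min_{v\to k}(e_k+z_{v,k})\Big\}.
$$

We claim that for all nodes of the tree and all $t\geq0$,
\begin{equation}
h_v-(1-\alpha\lambda)^tg_v\leq e_v(t)\leq(1+\alpha\lambda)^tf_v.
\label{eq:barrier}
\end{equation}
By item~3, this holds at $t=0$, and at the leaves for all $t$. Assume it at time $t$ and let $v$ be internal.

For the lower bound, put $\zeta=(1-\alpha\lambda)^t$. The arc from $v-$ gives $\bar P_v\geq h_v-a_v-\zeta g_{v-}$. Every arc $v\to k$ satisfies $h_k+z_{v,k}\geq h_v+a_v$. For $k=v+$ this is item~1, and if $k$ is the parent of $v$, the left side equals $h_v+a_k\geq h_v+a_v$. Also $1/(2\tau)\geq h_v+a_v$. Hence $\bar Q_v\geq h_v+a_v-\zeta\max_{v\to k}g_k$. By item~2,
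$$
\tfrac12(\bar P_v+\bar Q_v)\geq h_v-\zeta(1-\lambda)g_v,
$$
which gives the lower bound at time $t+1$.

For the upper bound, put $\zeta=(1+\alpha\lambda)^t$. The arc to $v+$ gives $\bar Q_v\leq b_v+\zeta f_{v+}$. Every arc $u\to v$ has $z_{u,v}\geq b_v$ by item~1, and $1/(2\tau)\geq b_v$. Hence $\bar P_v\leq-b_v+\zeta\max_{u\to v}f_u$. By item~2, $\frac12(\bar P_v+\bar Q_v)\leq\zeta(1+\lambda)f_v$. This completes the proof of (\ref{eq:barrier}).

At the root, (\ref{eq:barrier}) and item~5 give
$$
\frac\nu2-\exp\big(\lambda(\gamma_0-\alpha t)\big)\leq e(t)\leq\exp\big(\lambda(\alpha t-\gamma_0)\big).
$$
Let $t_1=\lfloor(\gamma_0-12/\lambda)/\alpha\rfloor$ and $t_2=\lceil(\gamma_0+12/\lambda)/\alpha\rceil$. For small $\lambda$, we have $t_1\geq\gamma_0/(2\alpha)$ and $t_2-t_1\leq26/(\alpha\lambda)$. Moreover,
$$
e(t_2)-e(t_1)\geq\nu/2-2\exp(-12)\geq\nu/4.
$$
So at some time $t\geq t_1$ the imbalance is at least $\tau\nu\lambda/52>\epsilon$. Thus $T_\epsilon\geq\gamma_0/(2\alpha)$, which is a constant multiple of $\delta^2/(\alpha\epsilon^2)$.
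\end{proof}

\section{Related Work}
\label{sec:related}

Edge balancing goes back to Rochford~\cite{R84} and to Cook and Yamagishi~\cite{CY92}. Azar et al.~\cite{ABCDP09} proved convergence of the asynchronous version, with an exponential time bound. The closest work to Theorems~\ref{thm:layer} and~\ref{thm:worst} is that of Draief and Vojnovi\'c~\cite{DV12}, whose spectral analysis depends on the dynamics becoming linear. Celis, Devanur and Peres~\cite{CDP10} obtained a quadratic bound for a class of unweighted graphs through random-turn games. Their view of the update, as the value of a game akin to tug-of-war~\cite{PSSW09}, guided our random triple in Lemma~\ref{lem:halve} and our tree in Lemma~\ref{lem:tree}. Induction over KT structures was used by Kanoria et al.~\cite{KBBCM09} for a different dynamics, under uniqueness and a positive gap condition. Our upper bound needs neither assumption, but it controls only the exponential rate.

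The closest work to Theorems~\ref{thm:uniform} and~\ref{thm:near} is the $O(1/\epsilon^2)$ bound of Kanoria~\cite{K10} and Bayati et al.~\cite{BBCKM15}. For their message-passing dynamics, Bayati et al.\ report lower bounds of $\Omega(1/\epsilon)$ with equal bargaining powers and $\Omega(1/\epsilon^2)$ with unequal ones (Remark~6 of the arXiv version). Our results close the corresponding gap for edge balancing with equal powers. The Baillon--Bruck estimate is known to be sharp for general non-expansive maps~\cite{BC18}. Theorem~\ref{thm:near} shows that its order is sharp for the maps that arise from bargaining.

Similar updates occur elsewhere. Without terminals and truncation, (\ref{eq:dyn}) is a damped synchronous form of Osborne's matrix balancing in the maximum norm. Schulman and Sinclair~\cite{SS17} showed that a two-phase variant on an $n\times n$ matrix needs $O(n^3)$ single-node updates, up to a logarithmic factor. On undirected graphs with zero offsets, the update is that of Lipschitz learning. For its asynchronous version, Amir, Nazarov and Peres~\cite{ANP25} proved bounds in terms of the diameter and the number of nodes, and their Claim~2.2 is the model for (\ref{eq:Y}). Gan~\cite{G26} gave diameter lower bounds in that setting. Bernstein's method is classical. Lee and Yun~\cite{LY26} recently used it to bound time derivatives for the normalized parabolic $p$-Laplace equation with $1<p<\infty$, a continuous relative of the estimate in Lemma~\ref{lem:halve}.

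\section{Conclusion}
\label{sec:conc}

For damped synchronous edge balancing on a matching that supports a stable outcome, the convergence time is at most quadratic in the layer diameter. To leading order, no network with a given number of matched edges is slower than the lasso. The worst-case balancing time is of order $1/\epsilon$ for unit weights, and of order $1/\epsilon^2$ from stable outcomes once the weights may vary.

Two questions remain. We proved the lower bound of Theorem~\ref{thm:layer} only for bipartite networks with a unique balanced outcome, and we do not know whether $T=\Theta(D^2)$ in general. Also, the networks of Theorem~\ref{thm:near} grow rapidly as $\epsilon\to0$, and it would be useful to know the worst-case balancing time as a joint function of $n$ and $\epsilon$.

\section{Appendix}

We prove Lemma~\ref{lem:tree}. All implied constants are absolute, and $\lambda$ is sufficiently small.

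\subsection{Construction of the Tree}

Nodes are finite words over $\{-,+\}$. Let $I_v$ and $J_v$ be the numbers of trailing minus and plus signs of $v$, and let $R_v=I_v+J_v$. At most one of $I_v$ and $J_v$ is non-zero, and $R_{v-}=I_v+1$, $R_{v+}=J_v+1$. At the empty word, set $\beta=\gamma=\gamma_0$ and $\mu=Z=0$. With $\xi_v=\lambda(\beta_v-\gamma_v)$, define
\begin{align*}
\beta_{v\pm}&=\beta_v-1\pm2I_v,&\gamma_{v\pm}&=\gamma_v-1\mp2J_v,\\
\mu_{v\pm}&=\mu_v\pm\lambda\xi_v,&Z_{v\pm}&=Z_v+\lambda^2R_{v\pm}^3.
\end{align*}
It follows that $\xi_{v\pm}=\xi_v\pm2\lambda R_v$. Let
$$
h_v=\nu-200\lambda^2\gamma_v-\xi_v^2-\mu_v^2-Z_v-3\lambda^2R_v^3,
$$
$$
g_v=\exp(\lambda\beta_v-18Z_v),\qquad f_v=\exp(-\lambda\gamma_v-18Z_v).
$$
Grow the tree from the empty word, making a node internal if $h_v>0$ and $\gamma_v>0$, and a leaf otherwise. Item~5 is immediate, and the root is internal.

At an internal node, each of $h_v$, $\xi_v^2$, $\mu_v^2$ and $Z_v$ is at most $\nu$. Since $Z$ increases by at least $\lambda^2$ in each generation, the tree is finite. Summing over the trailing signs of $v$ gives $Z_v\geq\lambda^2R_v^4/4$, so $\lambda R_v^2\leq1/50$. Therefore, for small $\lambda$,
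\begin{equation}
18\lambda(R_v+1)^2\leq1\quad\hbox{at internal nodes}.
\label{eq:run}
\end{equation}
Consequently, $h$ and $Z$ change by $O(\sqrt\lambda)$ from an internal node to a child. Thus $|h_v|\leq2\nu$ and $Z_v\leq2\nu$ at all nodes.

At an internal node, $g_v=\exp(\lambda\gamma_v+\xi_v-18Z_v)\geq\exp(-\sqrt\nu-18\nu)>h_v$. At a leaf, either $h_v\leq0$, or $\gamma_v\leq0$ and $f_v\geq\exp(-36\nu)>h_v$. This proves item~3.

\subsection{Inequalities for the Weights}

Fix an internal node $v$ and drop its subscript. The values of $R$ at its children are $1$ and $R+1$, so
$$
\frac{h_{v+}+h_{v-}}2-h=\lambda^2\big(196-\xi^2+R^3-10R^2-6R\big)\geq0.
$$
Here we used that $R^3-10R^2-6R\geq-189$ for integers $R\geq0$. With $\Delta_v=(h_{v+}-h_{v-})/2$, we obtain $h_{v\pm}\geq h_v\pm\Delta_v$. Direct calculation gives
$$
\Delta=-4\lambda\xi R-2\lambda\mu\xi+O(\lambda^2(R+1)^3).
$$

Let $W_v=2Z_v-\lambda^2R_v^3$. Then $0\leq W\leq2\nu$ and
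$$
W_{v\pm}-W=\lambda^2(R_{v\pm}^3+R^3)\geq\lambda^2(R+1)^3/4.
$$
For constants $K_1$ and $K_2$ to be chosen, define
$$
a_v=K_2-4\mu_v-4\lambda\xi_vI_v-K_1W_v,\qquad b_v=a_v-\Delta_v.
$$
The first assertion of item~1 now holds, and
$$
b=K_2-4\mu+4\lambda\xi J+2\lambda\mu\xi-K_1W+O(\lambda^2(R+1)^3).
$$
From $v$ to $v-$, the quantity $\mu+\lambda\xi I$ changes by $-2\lambda^2R(I+1)$. From $v$ to $v+$, the quantity $\mu-\lambda\xi J$ changes by $-2\lambda^2R(J+1)$, and $\lambda\mu\xi$ changes by $O(\lambda^2(R+1))$. Hence, whenever the child concerned is internal, each of $a_{v-}-a_v$ and $b_{v+}-b_v$ is at most
$$
\big(O(1)-K_1/4\big)\,\lambda^2(R+1)^3,
$$
where the implied constant does not depend on $K_1$ or $K_2$. A large $K_1$ gives the rest of item~1. The quantities $a_v-K_2$ and $b_v-K_2$ are then bounded by an absolute constant, so suitable $K_2$ and $K$ give item~4.

\subsection{Inequalities for the Timing}

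Let $v$ be internal and let $v\to k$. Either $k=v+$, or $v$ ends in a minus sign and $k$ is its parent, in which case $I_k=I-1$. In both cases, $\beta_k-\beta_v=2I-1$ and $Z_k-Z_v\geq-\lambda^2I^3$. Therefore $g_{v-}/g_v=\exp(A)$ and $g_k/g_v\leq\exp(B)$, where
$$
A=-\lambda(2I+1)-18\lambda^2(I+1)^3,\qquad B=\lambda(2I-1)+18\lambda^2I^3.
$$
By (\ref{eq:run}), $|A|,|B|\leq3\lambda(I+1)\leq1$. Using $\exp(s)\leq1+s+s^2$ for $|s|\leq1$, we get
$$
\exp(A)+\exp(B)\leq2-2\lambda-18\lambda^2(3I^2+3I+1)+18\lambda^2(I+1)^2\leq2-2\lambda.
$$

Similarly, if $u\to v$, then either $u=v-$, or $v$ ends in a plus sign and $u$ is its parent. In both cases, $\gamma_u-\gamma_v=2J-1$ and $Z_u-Z_v\geq-\lambda^2J^3$. The same calculation with
$$
A=\lambda(2J+1)-18\lambda^2(J+1)^3,\qquad B=\lambda(1-2J)+18\lambda^2J^3
$$
gives $(f_{v+}+f_u)/f_v\leq2+2\lambda$. This proves item~2 and completes the proof of Lemma~\ref{lem:tree}.\qed

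\end{document}
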